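# A Short Proof of Graph Recovery from Indirect Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of a Gaussian graphical model on $p$ nodes from $n$ noisy projections $Y=AX+W$ of dimension $d<p$. Zhang, Abdi and Fekri showed that back-projection followed by the graphical lasso finds the graph, even when $n<p$. We give a short proof of their theorem from two exact identities. The first factors each quadratic form of the back-projected covariance, which removes the analysis of fourth-order Gaussian chaos. The second treats the optimality condition of the graphical lasso as that of an ordinary lasso. One orthogonal projection then replaces the primal-dual witness, the fixed-point theorem and the series remainder. The only probabilistic input is a chi-square tail bound. The argument also gives a better rate: for bounded degree and fixed model constants, $n$ and $d$ of order $p^{2/3}\log^{1/3}p$ suffice, where the original exponent was $0.8$.

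## 1. Introduction

The conditional independence graph of a Gaussian vector $X\sim\mathcal N(0,\Sigma)$ is the support of its precision matrix $\Theta=\Sigma^{-1}$. In sensing applications, $X$ itself may be unavailable, and one records only

$$Y^{(s)}=AX^{(s)}+W^{(s)},\qquad 1\le s\le n, \tag{1}$$

for a single known matrix $A\in\mathbb R^{d\times p}$. The main theorem of Zhang, Abdi and Fekri (2022, Thm. 1), henceforth ZAF, says that the signed support of $\Theta$ can be recovered from (1) with both $d$ and $n$ below $p$. That theorem is our subject. Their non-parametric results concern a different estimator in the regime $d>p$ and are not treated here.

### 1.1. Related Works

The theorem has a probabilistic half and a deterministic half, which we review in turn.

**Covariance estimation.** ZAF expand each entry of their covariance estimate into five quartic Gaussian sums and a noise term, and control them through nine supporting lemmas. Dasarathy et al. (2015) and Vayer et al. (2023) study compressed covariance and precision matrices with other sketches and other estimators.

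Our argument combines two classical devices. One is polarization, which Ravikumar et al. (2011) use for the ordinary sample covariance. The other is the first step of the Bartlett decomposition of a Wishart matrix (see Muirhead, 1982).

**Support recovery.** ZAF import three lemmas from Ravikumar et al. (2011). That proof solves a second optimization problem restricted to the true support, locates its solution by Brouwer's theorem, bounds the remainder of a matrix series, and checks dual feasibility. Graczyk et al. (2025) correct a missing factor in it and obtain sharper and more general conditions, again through a restricted problem and a fixed point. We do not claim to improve on their conditions.

For the linear lasso, van de Geer and Bühlmann (2009, Lemma 6.2) exclude false positives directly, by pairing the optimality condition with the inactive coefficients. Our projection step is their argument. What we add is that it applies exactly to the graphical lasso, once the Gram matrix is taken to be the Kronecker product of the true and the *fitted* covariance. The fitted covariance is entrywise close to the input by optimality alone, a fact familiar from Banerjee et al. (2008). No preliminary bound on the fitted precision matrix is therefore needed.

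### 1.2. Contributions

- We prove the covariance bound from one factorization and one tail inequality (Appendix A). The resulting threshold has three terms and is no larger than the six-term threshold of ZAF.
- We prove support recovery by working with the estimator itself (Appendix B). No earlier recovery theorem is invoked. Appendices A and B form the whole proof.
- We make explicit the constant hidden in the hypothesis of ZAF. It can be taken to be $\theta/3$, where $\theta$ is the irrepresentability constant. A separate example shows that this dependence on $\theta$ is unavoidable (Appendix C).

## 2. Problem Formulation

In (1), the entries of $A$ are i.i.d. $\mathcal N(0,1)$, $X^{(s)}\sim\mathcal N(0,\Sigma)$, and $W^{(s)}\sim\mathcal N(0,\sigma^2I_d)$, all independent. The matrix $\Sigma$ is positive definite with unit diagonal, $d<p$, and $p\ge3$.

**Notations.** We write $\|M\|_\infty$ for the largest absolute entry of $M$ and $\|M\|_{\infty,\infty}$ for its largest absolute row sum. The Frobenius and operator norms are $\|M\|_{\rm F}$ and $\|M\|_{\rm op}$, and $\langle M,N\rangle=\sum_{i,j}M_{ij}N_{ij}$. The matrix $[M]_{\rm off}$ is $M$ with its diagonal set to zero. Maximum and minimum are $\vee$ and $\wedge$. Constants in $O(\cdot)$ are absolute. Put

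$$L=\log p,\qquad m=\max_i\|\Sigma e_i\|_2,\qquad f=\|[\Sigma]_{\rm off}\|_{\rm F}.$$

Let $S=\{(i,j):\Theta_{ij}\ne0\}$, and let $\deg$ be the largest number of nonzero entries in a row of $\Theta$. The matrix $\Gamma=\Sigma\otimes\Sigma$ represents the map $U\mapsto\Sigma U\Sigma$. Set

$$\kappa_\Sigma=\|\Sigma\|_{\infty,\infty},\qquad \kappa_\Gamma=\|(\Gamma_{SS})^{-1}\|_{\infty,\infty}.$$

Both are at least $1$, because $\Sigma$ and $\Gamma_{SS}$ are positive definite with unit diagonal.

## 3. Parametric Method

The estimator of ZAF has two stages.

> **Algorithm 1.**
>
> **Stage I.** Compute
> $$\widehat\Sigma=I+\frac1{d(d+1)}\Big[A^\top\Big(\frac1n\sum_{s=1}^nY^{(s)}Y^{(s)\top}\Big)A\Big]_{\rm off}. \tag{2}$$
>
> **Stage II.** Output
> $$\widehat\Theta=\operatorname*{argmin}_{T\succ0}\ -\log\det T+\langle\widehat\Sigma,T\rangle+\lambda\sum_{i\ne j}|T_{ij}|. \tag{3}$$

### 3.1. Properties of the Graphical Structure Estimator

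The error of Stage I is governed by

$$\tau_*=C\left(m\sqrt{\frac Ld}+\frac{fL}d+\frac{p+\sigma^2}d\sqrt{\frac L{n\wedge d}}\right), \tag{4}$$

where $C\ge1$ is a sufficiently large absolute constant.

**Lemma 1.** *If $n\wedge d\ge L$, then $\|\widehat\Sigma-\Sigma\|_\infty\le\tau_*$ with probability at least $1-8/p$.*

Stage II requires the usual condition of Ravikumar et al. (2011).

**Assumption 1 (irrepresentable condition).** *For a constant $\theta\in(0,1]$, we have $\|\Gamma_{S^cS}(\Gamma_{SS})^{-1}\|_{\infty,\infty}\le1-\theta$.*

**Theorem 1.** *Under Assumption 1, let $\tau$ satisfy*

$$\tau_*\le\tau\le\frac\theta3\cdot\frac{\theta}{(\theta+8)\deg\cdot\kappa_\Sigma\kappa_\Gamma}, \tag{5}$$

*and take $\lambda=8\tau/\theta$. With probability at least $1-8/p$, problem (3) has a unique solution, and:*

1. *$\widehat\Theta_{ij}=0$ for every $(i,j)\in S^c$;*
2. *$\|\widehat\Theta-\Theta\|_\infty\le\frac32\kappa_\Gamma(1+8/\theta)\tau$;*
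3. *$\operatorname{sign}\widehat\Theta=\operatorname{sign}\Theta$, provided that $|\Theta_{ij}|\ge2\kappa_\Gamma(1+8/\theta)\tau$ for all $(i,j)\in S$ with $i\ne j$.*

### 3.2. Discussions

**Relation to the original statement.** ZAF use the threshold

$$\begin{aligned}\tau_\infty={}&\frac{c_0m\sqrt{dL}}{d+1}+\frac{c_1fL}{d+1}\Big(1+\frac{c_2p}d\Big)+\frac{c_3L\sqrt{dp}}{\sqrt n(d+1)}+\frac{c_4pL^{3/2}}{\sqrt n(d+1)}\Big(1+\frac{c_2p}d\Big)\\&+\frac{c_5p\sqrt L}{\sqrt d(d+1)}+\frac{c_6\sigma^2L}d\Big[1+c_7\Big(\sqrt{\tfrac dn}\vee\tfrac dn\Big)\Big],\end{aligned}$$

with unspecified constants $c_i$. Taking $c_i\ge2C$ gives $\tau_*\le\tau_\infty$. Indeed, the $c_0$ and $c_1$ terms dominate the first two terms of (4), and the $c_4$, $c_5$ and $c_6$ terms dominate the third. Their hypothesis is

$$\tau_\infty\le c\cdot\frac{\theta}{(\theta+8)\deg\cdot\kappa_\Sigma^3\kappa_\Gamma} \tag{6}$$

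for an unspecified constant $c$. With $c=\theta/3$ it implies (5) for $\tau=\tau_\infty$. Parts 1 and 3 are then their theorem, with the same penalty and the same minimum edge strength.

The original argument also needs $c$ to depend on $\theta$. Its remainder estimate uses $\tau_\infty$ for a quantity bounded only by $2\kappa_\Gamma(1+8/\theta)\tau_\infty$. Once this is repaired, it gives the smaller value $c=\theta/(6(\theta+8)\kappa_\Gamma)$. Appendix C shows that the statement is false for any $c$ independent of $\theta$.

**Conventions.** We have corrected three misprints in ZAF.

- Their main text omits a factor $1/d$ in (2), which their appendix restores by rescaling $A$. If the noise is not rescaled along with $A$, replace $\sigma^2$ by $d\sigma^2$ in (4). This recovers the noise bound in their appendix.
- The set $S$ must contain the diagonal, since $\widehat\Theta_{ii}>0$.
- Assumption 1 must bound row sums, as in the lemmas they quote. With column sums the theorem fails (Appendix C).

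**Minimum Sample Size $n$.** Regard $\theta,\kappa_\Sigma,\kappa_\Gamma$ as fixed, let $\gtrsim$ hide constants depending on them, and suppose $\sigma^2\le p$. Condition (5) with $\tau=\tau_*$ asks that $\deg\cdot\tau_*$ be a small constant. For the sample size, this requires only

$$n\gtrsim\deg^2(p/d)^2\log p.$$

**Minimum Projection Dimension $d$.** Since $m\le\kappa_\Sigma$ and $f\le\kappa_\Sigma\sqrt p$, the other terms are small enough when

$$d\gtrsim(\deg\cdot p)^{2/3}\log^{1/3}p\ \vee\ \deg\cdot\sqrt p\,\log p.$$

For bounded degree and edge strengths bounded below, exact recovery thus holds with $n$ and $d$ both of order $p^{2/3}\log^{1/3}p$. ZAF state $d=\Omega(p^{0.8})$ and $n=\Omega(p^{0.8}\log^3p)$.

## 4. Conclusions

Both halves of the theorem become short when an expansion is replaced by an identity. Conditioning on the sensing matrix reduces the covariance estimate to Gaussian quadratic forms. Holding the fitted covariance fixed makes the optimality equation linear in the estimation error. The second step uses only an entrywise error bound, so it applies equally to the graphical lasso run on any other estimate of a correlation matrix.

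## A. Analysis of the Covariance Estimator

*Proof of Lemma 1.* For a unit vector $u$, define

$$Q(u)=\frac1{nd(d+1)}\sum_{s=1}^n\langle Au,Y^{(s)}\rangle^2.$$

For $i<j$ and $u_\pm=(e_i\pm e_j)/\sqrt2$, polarization gives

$$2\widehat\Sigma_{ij}=Q(u_+)-Q(u_-),\qquad 2\Sigma_{ij}=u_+^\top\Sigma u_+-u_-^\top\Sigma u_-. \tag{7}$$

Fix $u\in\{u_+,u_-\}$.

**Stage I: factoring $Q(u)$.** Let $P=I-uu^\top$, $\rho=\|Au\|_2$ and $h=(AP)^\top Au/\rho$. The Gaussian arrays $Au$ and $AP$ are independent. Hence $\rho^2\sim\chi^2_d$, $h\sim\mathcal N(0,P)$, and

$$A^\top Au=\rho(\rho u+h).$$

Given $A$, the $n$ variables $\langle Au,Y^{(s)}\rangle$ are therefore independent centered normals with variance $\rho^2[(\rho u+h)^\top\Sigma(\rho u+h)+\sigma^2]$. Thus, for some $\xi\sim\chi^2_n$,

$$Q(u)=\frac\xi n\cdot\frac{\rho^2}{d+1}\cdot\frac{\rho^2u^\top\Sigma u+2\rho\,u^\top\Sigma h+h^\top\Sigma h+\sigma^2}d. \tag{8}$$

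**Stage II: bounding the factors.** Put $\delta=\sqrt{L/(n\wedge d)}\le1$, and let $\varepsilon$ be the bracket in (4). Note that

$$u^\top\Sigma u\le2,\quad\|\Sigma u\|_2\le\sqrt2\,m,\quad\|\Sigma\|_{\rm F}\le\sqrt p+f,\quad\|\Sigma\|_{\rm op}\le1+f,$$

and $\operatorname{tr}(P\Sigma P)=p-u^\top\Sigma u$. Apply the chi-square tail bound (Lemma 2 in Appendix D) with $t=3L$ to the four matrices $I_n$, $I_d$, $P\Sigma uu^\top\Sigma P$ and $P\Sigma P$. With probability at least $1-8p^{-3}$,

$$\frac\xi n=1+O(\delta),\quad\frac{\rho^2}d=1+O(\delta),\quad u^\top\Sigma h=O(m\sqrt L),\quad h^\top\Sigma h=p+O(\sqrt{pL}+fL).$$

Both $\delta$ and $\sqrt{pL}/d$ are at most $\delta(p+\sigma^2)/d\le\varepsilon$. Substituting in (8) gives

$$Q(u)=(1+O(\delta))\Big(u^\top\Sigma u+\frac{p+\sigma^2}d+O(\varepsilon)\Big)=u^\top\Sigma u+\frac{p+\sigma^2}d+O(\varepsilon).$$

The term $(p+\sigma^2)/d$ cancels in (7), so $\widehat\Sigma_{ij}-\Sigma_{ij}=O(\varepsilon)$. The diagonal entries agree exactly. A union bound over the fewer than $p^2$ vectors $u$ finishes the proof. ∎

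## B. Proof of Thm. 1

By (5), $\tau_*\le1$, which forces $n\wedge d\ge L$. Lemma 1 therefore gives $\|\widehat\Sigma-\Sigma\|_\infty\le\tau$ with probability at least $1-8/p$. We work on this event. With $r=\lambda+\tau=(1+8/\theta)\tau$, we have

$$\deg\cdot\kappa_\Sigma\kappa_\Gamma\,r\le\theta/3,\qquad\lambda-\tau\ge(1-\theta/4)r. \tag{9}$$

**Stage I: the optimality condition.** The matrices $\widehat\Sigma$ and $\Sigma$ have the same diagonal, and $\tau\le\lambda$. So the objective in (3) is at least $-\log\det T+\langle\Sigma,T\rangle$, which has compact sublevel sets in the positive definite cone. A minimizer therefore exists, and it is unique by strict convexity.

Write $V=\widehat\Theta^{-1}$, $E=V-\Sigma$ and $\Delta=\widehat\Theta-\Theta$. Optimality says that

$$V=\widehat\Sigma+\lambda G, \tag{10}$$

where $G$ has zero diagonal, $\|G\|_\infty\le1$, and $G_{ij}\widehat\Theta_{ij}=|\widehat\Theta_{ij}|$ for $i\ne j$. Since $\Delta=\widehat\Theta$ on $S^c$, it follows that

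$$\|E\|_\infty\le r,\qquad E_{ij}\Delta_{ij}\ge(\lambda-\tau)|\Delta_{ij}|\quad\text{for }(i,j)\in S^c. \tag{11}$$

Moreover, multiplying out gives the exact identity

$$\Sigma\Delta V=\Sigma-V=-E. \tag{12}$$

**Stage II: projecting $\Delta$.** On all real $p\times p$ matrices, symmetric or not, consider the inner product

$$[M,N]=\langle M,\Sigma NV\rangle=\langle\Sigma^{1/2}MV^{1/2},\Sigma^{1/2}NV^{1/2}\rangle.$$

Let $U$ be the orthogonal projection of $\Delta$, in this inner product, onto the matrices supported on $S$. By (12), orthogonality means that

$$\Sigma(\Delta-U)V=-(E+\Sigma UV)\quad\text{vanishes on }S. \tag{13}$$

Put $b=\|(\Sigma U\Sigma)_S\|_\infty$. The definition of $\kappa_\Gamma$ and Assumption 1 give

$$\|U\|_\infty\le\kappa_\Gamma b,\qquad\|(\Sigma U\Sigma)_{S^c}\|_\infty\le(1-\theta)b.$$

Each row of $U$ has at most $\deg$ nonzero entries, so by (9) and (11),

$$\|\Sigma UV-\Sigma U\Sigma\|_\infty=\|\Sigma UE\|_\infty\le\kappa_\Sigma\cdot\deg\cdot\kappa_\Gamma b\cdot r\le\theta b/3.$$

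On $S$, where $\Sigma UV=-E$, this yields $(1-\theta/3)b\le r$. On $S^c$ it then yields

$$\|(\Sigma UV)_{S^c}\|_\infty\le(1-2\theta/3)b\le(1-\theta/3)^2b\le(1-\theta/3)r\le\lambda-\tau. \tag{14}$$

**Stage III: $\Delta$ equals its projection.** By (13), (11) and (14),

$$[\Delta-U,\Delta-U]=-\sum_{(i,j)\in S^c}\Big(E_{ij}\Delta_{ij}+(\Sigma UV)_{ij}\Delta_{ij}\Big)\le0.$$

Hence $\Delta=U$, which proves part 1. Also $\|\Delta\|_\infty\le\kappa_\Gamma b\le\frac32\kappa_\Gamma r$, which is part 2. An entry of size at least $2\kappa_\Gamma r$ keeps its sign under such a perturbation, and the diagonals of $\widehat\Theta$ and $\Theta$ are positive. This proves part 3. ∎

## C. Analysis of the Hypotheses

This section is not used in the proof. It shows that the reading of ZAF in Section 3.2 is forced.

**Proposition 1.** *For all small $\theta>0$ and all $p\ge8$, there is a correlation matrix $\Sigma$ satisfying Assumption 1, with $\deg,\kappa_\Sigma,\kappa_\Gamma,m,f$ bounded by an absolute constant, for which the following holds. Let $\tau=\theta^2/8$ and $\lambda=8\tau/\theta=\theta$. For every symmetric $\widehat\Sigma$ with unit diagonal and $\|\widehat\Sigma-\Sigma\|_\infty\le\tau$, the solution of (3) has a nonzero entry in $S^c$.*

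To apply this to (6), fix any $c>0$ and take $\theta$ small. Let $n=d=p-1\to\infty$, and choose $\sigma^2$ so that $\tau_\infty=\theta^2/8$. This is possible because the other terms of $\tau_\infty$ tend to zero. Then (6) holds, yet by Lemma 1 a false edge appears with probability at least $1-8/p$.

*Proof.* **Stage I: the model.** Let $a=\sqrt{2-\theta}-1$, so that $2a+a^2=1-\theta$. For a small $\eta>0$, set

$$M=\begin{pmatrix}1&\frac12\\\frac12&1\end{pmatrix},\quad B=\begin{pmatrix}a&0\\a&0\\a-\eta&\eta\end{pmatrix},\quad R=\begin{pmatrix}1&\frac23&\frac23\\\frac23&1&0\\\frac23&0&1\end{pmatrix},\quad R^{-1}=\begin{pmatrix}9&-6&-6\\-6&5&4\\-6&4&5\end{pmatrix}.$$

Let $N=\{1,2\}$, $J=\{3,4,5\}$ and $J'=\{6,7,8\}$. Take independent $X_N\sim\mathcal N(0,M)$ and $\zeta,\zeta'\sim\mathcal N(0,DRD)$, and put

$$X_J=B(X_1,X_2)^\top+\zeta,\qquad X_{J'}=B(X_2,X_1)^\top+\zeta'.$$

Here $D=\sqrt{1-a^2}\,I+O(\eta)$ is the positive diagonal matrix that makes all variances one. The other $p-8$ coordinates are independent standard normals.

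With $K=(DRD)^{-1}$, we have $\Theta_{JJ}=K$, $\Theta_{JN}=-KB$ and $\Theta_{12}=-\frac23+O(\eta)$, and symmetrically for $J'$. Fix $\eta$ small enough that $\Theta_{12}<0$ and both columns of $-KB$ have signs $(+,-,-)$, for all small $\theta\ge0$. The graph then consists of the cliques $N\cup J$ and $N\cup J'$, and

$$\Theta_{13},\ \Theta_{23},\ \Theta_{16},\ \Theta_{26},\ -\Theta_{12}>0. \tag{15}$$

The model parameters stay bounded, by continuity at $\theta=0$.

**Stage II: Assumption 1.** For $i\in J\cup J'$, let $w_i^\top X$ be the residual of $X_i$ after regression on $X_N$. Thus $w_i-e_i$ is supported on $N$ and has $\ell_1$ norm $a$. For $i\in J$ and $j\in J'$, the vectors $\Sigma w_i$ and $\Sigma w_j$ are supported on $J$ and $J'$ respectively. So if $U$ is supported on $S$ and $H=\Sigma U\Sigma$, then $w_i^\top Hw_j=0$. Expanding gives

$$|H_{ij}|\le(2a+a^2)\|H_S\|_\infty=(1-\theta)\|H_S\|_\infty.$$

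The same bound holds for $H_{ji}$, and the other entries of $H$ on $S^c$ vanish. This is Assumption 1.

**Stage III: a false edge.** Suppose $\widehat\Theta$ is supported on $S$. Define $V$ and $E$ as in Appendix B, whose Stage I needs only $\tau\le\lambda$. Then $V$ is block diagonal and $\|E\|_\infty=O(\theta)$, so $\widehat\Theta$ has the signs (15) for small $\theta$. By (10), $E$ has zero diagonal and

$$E_{13},\ E_{23},\ E_{16},\ E_{26},\ -E_{12}\in[\lambda-\tau,\lambda+\tau].$$

Under $\mathcal N(0,V)$, coordinates $3$ and $6$ are independent given those in $N$. Hence $w_3^\top Vw_6=(Vw_3)_N^\top V_{NN}^{-1}(Vw_6)_N$, where $w_3=e_3-ae_1$ and $w_6=e_6-ae_2$. Since $w_3^\top\Sigma w_6=0$ and $(\Sigma w_i)_N=0$, this reads

$$w_3^\top Ew_6=(Ew_3)_N^\top V_{NN}^{-1}(Ew_6)_N.$$

The left side is

$$E_{36}-aE_{23}-aE_{16}+a^2E_{12}\le\lambda+\tau-(1-\theta)(\lambda-\tau)\le\tfrac54\theta^2.$$

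The right side is

$$\theta^2(1,\sqrt2)M^{-1}(\sqrt2,1)^\top+O(\theta^3)=\Big(\tfrac{8\sqrt2}3-2\Big)\theta^2+O(\theta^3).$$

As $\frac{8\sqrt2}3-2>\frac74$, this is a contradiction for small $\theta$. ∎

**Remark (column sums).** Take the chain $\Sigma_{12}=\Sigma_{23}=0.6$, $\Sigma_{13}=0.36$, padded with independent coordinates. As in Stage II, $H_{13}=0.6H_{12}+0.6H_{23}-0.36H_{22}$, and likewise for $H_{31}$. The absolute column sums of $\Gamma_{S^cS}(\Gamma_{SS})^{-1}$ are thus at most $0.72$, which would allow $\theta=0.28$ and $\tau=0.035\lambda$. For small $\lambda$, a solution with no false edge would have $V_{13}=V_{12}V_{23}\le(0.6-\lambda+\tau)^2$. This gives $|E_{13}|\ge1.2(\lambda-\tau)-\lambda^2>\lambda+\tau$, contradicting (11).

## D. A Useful Fact about Gaussian Quadratic Forms

The following is Lemma 1 of Laurent and Massart (2000), applied in an eigenbasis of $B$.

**Lemma 2.** *Let $g$ be a standard Gaussian vector and $B$ a positive semidefinite matrix. For every $t>0$,*

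$$\mathbb P\Big(|g^\top Bg-\operatorname{tr}B|>2\|B\|_{\rm F}\sqrt t+2\|B\|_{\rm op}\,t\Big)\le2e^{-t}.$$
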